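\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\At}{\mathit{At}}
\newcommand{\GP}{\mathit{GP}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\IF}{\;{:}{-}\;}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Splitting a Hybrid ASP Program at an Arbitrary Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid Answer Set Programming (Hybrid ASP) adds to ASP rules that call outside algorithms and create new positions in time. The paper shows that the Splitting Set Theorem stated for it by Brik fails in both directions, and proves a theorem that splits every program at every set, however time is ordered. The splitting uses new atoms. For programs with finitely many atoms, countably many suffice in general, quadratically many if time is well-ordered, and two if in addition the set is a splitting set. The first and the last of these bounds are optimal among methods that build the bottom one rule instance at a time and keep it on the positions of the answer set. In particular, starting from a single earliest position, such a method needs infinitely many new atoms whenever time is not well-ordered. An application to computing finite parts of answer sets in well-ordered time is given.
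\end{abstract}

The Splitting Set Theorem of Lifschitz and Turner \cite{LT} evaluates a logic program in two parts, a bottom and a top, provided that the bottom does not depend on the top. Symmetric versions weaken this hypothesis \cite{OJ,FLLP,HL,FL}. For infinite programs they still forbid an infinite chain of positive dependencies that crosses between the parts infinitely often \cite{HL,FL}. Ji, Wan, Huo and Yuan \cite{Ji} split a finite ordinary program at an arbitrary set by introducing new atoms. None of these results treats Hybrid ASP \cite{BR}, where a program also decides which positions in time exist. For that language Brik \cite{Brik} stated a Splitting Set Theorem and a Splitting Sequence Theorem.

This paper shows that the first of them is false as stated, and corrects it with two new atoms for programs without infinite backward chains of advancing steps (Theorem 1). It then removes all hypotheses. With further new atoms, any program can be split at any set, and along any partition (Theorems 2 and 3). The parts may depend on each other positively and negatively, and time may be dense. The constructions adapt two known devices: guessing the inputs of a part \cite{OJ,Ji}, and numbering the stages of a derivation \cite{Fages,BD,Jan}.

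The general construction uses infinitely many new atoms. Theorem 4 shows that this cannot be avoided if the initial condition is finite and the bottom is built instance by instance and stays on the positions of the answer set. The obstruction is an infinite descending sequence of times after an initial position. It occurs already for splitting sets of programs that have two rules with empty bodies, so that no atom occurs in any body.

Section 1 reviews Hybrid ASP and gives the counterexamples. Section 2 proves the splitting theorems and Section 3 the lower bounds. Section 4 concerns the computation of answer sets, and Section 5 concludes.

\section{Review of Hybrid ASP and its Splitting Set Theorem}

We follow \cite{BR,Brik}. Let $\At$ be a set of atoms and $\Lit$ the set of literals $a,\lnot a$ with $a\in\At$. A \emph{block} $B$ is a finite, possibly empty, list of literals, some of them preceded by $\mathit{not}$. Those form the set $B^-$, and the others form $B^+$. The parameter space $S$ is a set of \emph{positions}, and each $p\in S$ has a real time $t(p)$. \emph{Advancing} and \emph{stationary} rules have the respective forms
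\[
a\IF B_1;\dots;B_n:A,O\qquad\text{and}\qquad a\IF B_1;\dots;B_n:H,O .
\]
In both, $n\ge1$ and $O$ is a set of tuples $(p_1,\dots,p_n)$ with $t(p_1)<\dots<t(p_n)$. The algorithm $A$ maps such a tuple to a set of positions later than $p_n$, and $H$ maps it to true or false.

An \emph{instance} of an advancing rule is given by a tuple in $O$ and a \emph{target} $q\in A(p_1,\dots,p_n)$. An instance of a stationary rule is given by a tuple in $O$ on which $H$ is true, and its target is $q=p_n$. The \emph{head} of the instance is $(a,q)$, its \emph{body positions} are the $p_i$, and its positive and negative \emph{body pairs} are the elements of the sets $B_i^+\times\{p_i\}$ and $B_i^-\times\{p_i\}$. An instance can itself be written as a rule, and we identify a program with its set of instances.

Let $J\subseteq S$ be an \emph{initial condition} and $M\subseteq\Lit\times S$. The set $\GP_J(M)$ consists of $J$ and the positions occurring in $M$. We call these positions \emph{live}. The reduct of $P$ keeps the instances whose body positions and target are live and whose negative body pairs are outside $M$. Its one-step provability operator adds to a set $N$ the head of each kept instance with positive body pairs in $N$ and body positions in $\GP_J(N)$. The set $M$ is an \emph{answer set} of $P$ with initial condition (w.i.c.) $J$ if it is the union of the iterates of this operator on $\emptyset$ and is \emph{consistent}, that is, never contains both $(a,p)$ and $(\lnot a,p)$. The initial condition is $J$ unless another is named. Note that an advancing rule does not force its target to be live.

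It is convenient to treat being live as one more fact, written $\bullet$. Put
\[
\widehat M\equiv M\cup(\{\bullet\}\times\GP_J(M)),\qquad J^\bullet\equiv\{\bullet\}\times J,\qquad Z[p]\equiv\{x:(x,p)\in Z\}.
\]
The \emph{premises} of an instance are its positive body pairs and the pairs $(\bullet,p_i)$. Its \emph{conclusions} are its head and, if it is advancing, $(\bullet,q)$. It is \emph{active} in $M$ if its premises are in $\widehat M$, its negative body pairs are outside $M$, and its target is live. Starting from $J^\bullet$, add in each round the conclusions of the active instances whose premises are already present. The pairs so obtained are \emph{derivable} for $M$, and the \emph{rank} of a pair is the round in which it first appears.

\stm{Lemma 1.} \emph{A consistent set $M$ is an answer set of $P$ iff the pairs derivable for $M$ are exactly those of $\widehat M$.}

\pf A stationary instance has $(\bullet,q)$ among its premises, so only advancing instances add positions. Hence, if $N$ is the $k$-th iterate of the provability operator, then $\widehat N$ is the result of $k$ rounds of closing $J^\bullet$ under the kept instances. So $M$ is an answer set iff this closure is $\widehat M$. The active instances are the kept instances with premises in $\widehat M$. Therefore, if the closure under either of the two families is $\widehat M$, so is the closure under the other. \qed

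A consistent set $M$ is \emph{supported} if $\widehat M$ consists exactly of $J^\bullet$ and the conclusions of the instances active in $M$. Every answer set is supported. By induction on rank, every live position of an answer set is in $J$ or is later than a position of $J$.

A set $U\subseteq\Lit\times S$ is a \emph{splitting set} of $P$ if every instance with head in $U$ has its body pairs in $U$ and its body positions in $\GP_J(U)$. (In \cite{Brik} this is also required of tuples on which $H$ is false. Our examples have no such tuples.) The \emph{bottom} $b_U(P)$ consists of the instances with head in $U$. For $X\subseteq U$, the program $\epsilon_U(Q,X)$ is obtained from $Q$ in two steps. Discard the instances with a positive body pair in $U\setminus X$ or a negative one in $X$. From the others erase the body pairs in $U$, keeping the body positions.

In this notation, Theorem 1 of \cite{Brik} asserts the following for a splitting set $U$. A set $M$ is an answer set of $P$ iff $X=M\cap U$ is an answer set of $b_U(P)$ and $M\setminus U$ is an answer set of $\epsilon_U(P\setminus b_U(P),X)$ w.i.c.\ $\GP_J(X)$.

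\stm{Counterexamples.} Let $S=\{o,q\}$ with $t(o)=0$ and $t(q)=1$. Let $J=\{o\}$ and $U=\{a,\lnot a\}\times S$. Each program below has two instances, each with one empty block, so $U$ is a splitting set. The first instance advances from $o$ and has head $(b,q)$.
\begin{enumerate}
\item Let the second instance be stationary with head $(a,q)$. Then $M=\{(a,q),(b,q)\}$ is an answer set. But $M\cap U$ is not an answer set of the bottom, which cannot create $q$.
\item Let the second instance advance from $o$ with head $(a,q)$. Then $X=\emptyset$ is an answer set of the bottom, and $\{(b,q)\}$ is an answer set of the top w.i.c.\ $\{o\}$. But $\{(b,q)\}$ is not an answer set of the program, since $a$ must hold at $q$ once $q$ is live.
\end{enumerate}
Thus both directions fail. By making a position live, the top influences the bottom even when $U$ is a splitting set.

\section{The Splitting Theorem for Arbitrary Sets}

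Let $U\subseteq\Lit\times S$ be any set. We use new atoms $g$ and $c$, and new atoms $x',x''$ for literals $x$. The \emph{extended bottom} $b^+_U(P)$ consists of the following instances.
\begin{enumerate}
\item Whenever $t(p)<t(q)$, the advancing instance with an empty block at $p$ and head $(g,q)$.
\item For $\gamma\in b_U(P)$, the instance $\gamma'$ obtained by replacing each body pair $(x,p)\notin U$ with $(x',p)$. The replaced pairs are the \emph{inputs}.
\item For each input $(x,p)$, the stationary instances $x'\IF\naf x''$ and $x''\IF\naf x'$ at $p$.
\item For each advancing $\gamma\in b_U(P)$ with target $q$, a copy of $\gamma'$ with head $(c,q)$.
\end{enumerate}
That is, the bottom guesses the live positions and its inputs, and it marks with $c$ the positions that its own rules create.

We say that $X$ \emph{fits} $M$ if $X\cap U=M\cap U$, $\GP_J(X)=\GP_J(M)$, and
\[
(x',p)\in X\Rightarrow(x,p)\in M,\qquad (x'',p)\in X\Rightarrow(x,p)\notin M .
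\]

\stm{Lemma 2.} \emph{(i) Let $X$ be an answer set of $b_U^+(P)$ that fits $M$. Then $\gamma\in b_U(P)$ is active in $M$ iff $\gamma'$ is active in $X$. The heads of these $\gamma$ form $M\cap U$, and $(c,q)\in X$ iff $q$ is the target of an advancing one. The set $X$ is determined by $M$.}

\emph{(ii) If $M$ is an answer set of $P$, such an $X$ exists.}

\pf (i) The set $X$ is supported. So for an input $(x,p)$ with $p$ live, exactly one of $(x',p)$ and $(x'',p)$ is in $X$, and it is the first iff $(x,p)\in M$. Since $X$ and $M$ agree on $U$ and have the same live positions, $\gamma$ and $\gamma'$ are active together. Supportedness now gives the statements about $M\cap U$ and $c$. It also shows that $(g,q)\in X$ iff $q$ and some earlier position are live, and that $X$ has no other elements.

(ii) Let $X$ consist of the pairs just described. Every live position of $M$ outside $J$ is later than a position of $J$, so it carries $g$. Thus $X$ fits $M$, the instances $\gamma$ and $\gamma'$ are again active together, and $\widehat X$ contains the conclusions of all instances active in $X$. Instances of the first kind derive $(\bullet,q)$ for all live $q$, and all pairs $(g,q)$ of $X$. Those of the third kind derive the guesses. Those of the second kind derive $M\cap U$, by induction on rank in $M$. Those of the fourth kind derive the rest. Lemma 1 applies. \qed

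A \emph{solution} to $P$ with respect to $U$ is a pair $(X,Y)$ such that
\begin{itemize}
\item $X$ is an answer set of $b_U^+(P)$ w.i.c.\ $J$,
\item $Y$ is an answer set of $\epsilon_U(P\setminus b_U(P),X\cap U)$ w.i.c.\ $J_X\equiv J\cup\{q:(c,q)\in X\}$,
\item the set $M\equiv(X\cap U)\cup Y$ is consistent, $X$ fits $M$, and $\GP_{J_X}(Y)=\GP_J(X)$.
\end{itemize}
We call $M$ the \emph{value} of the solution. In other words, the top must confirm the guesses and create the positions that the bottom did not create. The first condition involves only the instances in $b_U(P)$, the second only the other instances, and the third none.

\stm{Lemma 3.} \emph{The value of every solution is supported for $P$. Every answer set of $P$ is the value of exactly one solution.}

\pf Suppose that $X$ fits $M$, $Y=M\setminus U$ and $\GP_{J_X}(Y)=\GP_J(M)$. Then an instance outside $b_U(P)$ is active in $M$ iff $\epsilon_U$ retains it and what remains of it is active in $Y$ w.i.c.\ $J_X$.

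This applies to a solution and its value $M$, because $Y\cap U=\emptyset$. As $Y$ is supported, it is the set of heads of the active instances outside $b_U(P)$, and every live position outside $J_X$ is the target of an advancing one. Lemma 2(i) gives the same for $M\cap U$, the positions of $J_X\setminus J$ and the instances in $b_U(P)$. So $M$ is supported. It determines both $X$ and $Y$.

Now let $M$ be an answer set. Take $X$ from Lemma 2(ii) and $Y=M\setminus U$. A live position outside $J$ is the target of an active advancing instance, so it is in $J_X$ or occurs in $Y$. Hence $\GP_{J_X}(Y)=\GP_J(M)$ and the first paragraph applies. The set $Y\cup(\{\bullet\}\times\GP_J(M))$ contains the conclusions of all instances active in $Y$. Its elements are derivable for $Y$, by induction on rank in $M$. Indeed, an element derived by an instance outside $b_U(P)$ is derived by what remains of that instance, and any other element is $(\bullet,q)$ with $q\in J_X$. By Lemma 1, $(X,Y)$ is a solution. \qed

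Write $q\succ p$ if $p\ne q$ is a body position of an instance of $P$ with target $q$. We call $P$ \emph{well-founded} if there is no infinite chain $q_0\succ q_1\succ\cdots$. Such a chain is a \emph{Zeno chain} if infinitely many of its steps come from advancing instances. If the times of $S$ are well-ordered, every program is well-founded. In dense time there is no Zeno chain if times are bounded below and $t(q)-t(p_n)$ has a positive lower bound over all advancing instances.

\stm{Theorem 1.} \emph{(The corrected Splitting Set Theorem). Let $U$ be a splitting set of a program $P$ with no Zeno chain. Then $g$ and $c$ are the only new atoms in $b_U^+(P)$, and taking values is a bijection from the solutions to $P$ with respect to $U$ onto the answer sets of $P$.}

\pf There are no inputs, which gives the first statement. By Lemmas 1 and 3, it remains to show that for the value $M$ of a solution $(X,Y)$ every pair of $\widehat M$ is derivable. Call a live position $q$ \emph{unreached} if $(\bullet,q)$ is not derivable.

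Suppose that $(x,p)\in\widehat M$ is not derivable. Let $W$ consist of $p$ and the live positions $q$ with $p\succ\dots\succ q$. We claim that $W$ contains an unreached position. Suppose not. An active instance with target in $W$ has its body positions in $W$. Since the body pairs of $b_U(P)$ lie in $U$, induction on rank in $X$ shows that the pairs of $M\cap U$ at positions of $W$ are derivable for $M$. Induction on rank in $Y$ then shows the same for the pairs of $Y$. So $(x,p)$ is derivable, a contradiction.

Since $M$ is supported, an unreached position $q$ is the target of an active advancing instance. One of its premises is not derivable, and it lies at some $p'$ with $q\succ p'$. Alternating this step with the claim produces a Zeno chain. \qed

For an arbitrary set $U$, or in the presence of Zeno chains, the parts may justify each other circularly. We prevent this by recording stages. The construction has two variants.
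\begin{itemize}
\item The \emph{full} variant applies to every $P$. Here $K=\mathbb N$, and all premises of an instance are \emph{counted}.
\item The \emph{local} variant applies if $P$ is well-founded and $|\Lit|=m$ is finite. Here $K=\{0,\dots,m+2\}$, and only the premises located at the target are counted.
\end{itemize}
Take new atoms $x^k$ for $x\in\Lit\cup\{\bullet\}$ and $k\in K$. The program $P^\sharp$ consists of the following instances.
\begin{enumerate}
\item For $\gamma\in P$ with head $(a,q)$, and $k,k+1\in K$, two \emph{$k$-copies} of $\gamma$, with heads $(a,q)$ and $(a^{k+1},q)$. Both have an additional positive body pair $(x^k,p)$ for each counted premise $(x,p)$ of $\gamma$.
\item For $k\in K$, the stationary instances $\bullet^k\IF x^k$ for $x\in\Lit$ at every position, and the stationary instance with one empty block and head $(\bullet^k,p)$ for every $p\in J$.
\end{enumerate}
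Put $U^\sharp\equiv U\cup\{(x^k,p):(x,p)\in U,\ k\in K\}$. Then $b_{U^\sharp}(P^\sharp)$ consists exactly of the copies of the instances in $b_U(P)$. That is, no rule moves from one part to the other.

Given $M\subseteq\Lit\times S$, let $D_0\equiv J^\bullet$. Let $D_{k+1}$ consist of $J^\bullet$ and the pairs $(a,q)$ and $(\bullet,q)$, where $(a,q)$ is the head of an instance of $P$ active in $M$ with counted premises in $D_k$. Define
\[
M^\sharp\equiv M\cup\{(x^k,p):(x,p)\in D_k,\ k\in K\}.
\]

\stm{Lemma 4.} \emph{In either variant, the supported sets of $P^\sharp$ are exactly the sets $M^\sharp$ with $M$ an answer set of $P$. All of them are answer sets of $P^\sharp$.}

\pf For any $M$ the sets $D_k$ increase. Let $D$ be their union. In the local variant $D_{k+1}[q]$ is determined by $D_k[q]$, a subset of a fixed set with $m+1$ elements, so $D=D_{m+1}$. Hence in both variants
\begin{equation}\label{fin}
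\text{every finite subset of $D$ lies in some $D_k$ with $k+1\in K$.}
\end{equation}
Every pair of $D$ is derivable for $M$. In the full variant this follows by induction on $k$. In the local variant it follows by induction along $\succ$, which takes care of the uncounted premises, and at each position by induction on $k$.

Let $N$ be supported for $P^\sharp$ and put $M=N\cap(\Lit\times S)$. A live position of $N$ outside $J$ is the target of an active advancing copy, and the two $k$-copies of an instance are active together. So $M$ and $N$ have the same live positions. Consequently the $k$-copies of $\gamma$ are active in $N$ iff $\gamma$ is active in $M$ and $(x^k,p)\in N$ for all its counted premises $(x,p)$. By supportedness and induction on $k\in K$, we have $(x^k,p)\in N$ iff $(x,p)\in D_k$. Thus $N=M^\sharp$.

Every pair of $M$ is the head of an active copy, so $\widehat M\subseteq D$, and all of $\widehat M$ is derivable. By (\ref{fin}), every instance active in $M$ has copies active in $N$, so its conclusions are in $\widehat M$. By Lemma 1, $M$ is an answer set.

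Conversely, let $M$ be an answer set. Then $D\subseteq\widehat M$, and induction on rank gives $\widehat M\subseteq D$. So $M^\sharp$ has the same live positions as $M$. By the definition of $D_k$, it contains the heads of all instances of $P^\sharp$ active in it. The induction of the first paragraph, applied to the copies, shows that $(x,p)$ and $(x^k,p)$ are derivable for $M^\sharp$ whenever $(x,p)\in D_k$ and $k\in K$. Here $(\bullet^k,p)$ comes from an instance of the second kind, since $(\bullet,p)\in D_k$ implies that $p\in J$ or that $D_k[p]$ contains a literal. By Lemma 1, $M^\sharp$ is an answer set of $P^\sharp$. \qed

\stm{Theorem 2.} \emph{(The Splitting Theorem for arbitrary sets). Let $P$ be any Hybrid ASP program, $J$ any initial condition and $U$ any subset of $\Lit\times S$. Then
\[
(X,Y)\mapsto(X\cup Y)\cap(\Lit\times S)
\]
is a bijection from the solutions to $P^\sharp$ with respect to $U^\sharp$ onto the answer sets of $P$. If $\At$ is countable, the full variant uses countably many new atoms. If $P$ is well-founded and $|\Lit|=m$ is finite, the local variant uses at most $(m+1)(3m+11)$.}

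\pf By Lemmas 3 and 4, taking values is a bijection from the solutions onto the sets $M^\sharp$ with $M$ an answer set of $P$. The displayed map sends the solution with value $M^\sharp$ to $M$. The local variant has $s=(m+1)(m+3)$ stage atoms, at most $2(m+s)$ primed atoms, and $g$ and $c$. \qed

The Splitting Sequence Theorems of \cite{LT,Brik} concern well-ordered chains of splitting sets. Their counterpart here needs no order on the parts. For a partition $\langle U_i\rangle_{i\in I}$ of $\Lit\times S$, put $V_i=U_i^\sharp$, and add all pairs $(\bullet^k,p)$ to one of the $V_i$.

\stm{Theorem 3.} \emph{(The Splitting Theorem for arbitrary partitions). For any $P$, $J$ and partition, consider the families $\langle X_i\rangle_{i\in I}$ such that, with $N=\bigcup_i(X_i\cap V_i)$,}
\begin{itemize}
\item \emph{each $X_i$ is an answer set of $b^+_{V_i}(P^\sharp)$ that fits $N$ with respect to $V_i$,}
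\item \emph{$N$ is consistent, and each position of $\GP_J(N)\setminus J$ carries $c$ in some $X_i$.}
\end{itemize}
\emph{Then $\langle X_i\rangle\mapsto N\cap(\Lit\times S)$ is a bijection from these families onto the answer sets of $P$.}

\pf Each instance of $P^\sharp$ has its head in one $V_i$. So by Lemma 2(i) the two conditions make $N$ supported, and $N$ determines the family. By Lemma 4, $N=M^\sharp$ for an answer set $M$ of $P$. Conversely, for an answer set $M$, Lemma 2(ii) applied to $M^\sharp$ provides the $X_i$. The second condition holds because $M^\sharp$ is supported. \qed

\section{The Number of New Atoms}

To prove lower bounds we must say what a method of splitting is. Fix $\At$, $S$, $J$ and $U$. A \emph{splitting scheme} consists of
\begin{itemize}
\item a set of new atoms,
\item a program $\Pi_0$, and a program $\Pi(\gamma)$ for each instance $\gamma$ with head in $U$, all over $S$ and the old and new atoms,
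\item a function $\Top$ that assigns a family of subsets of $\Lit\times S$ to each pair $(Q,X)$, where $Q$ is a set of instances with heads outside $U$ and $X$ is a set of pairs.
\end{itemize}
Put $\Pi_P\equiv\Pi_0\cup\bigcup_{\gamma\in b_U(P)}\Pi(\gamma)$. The scheme is \emph{correct for $P$} if the following hold.
\begin{enumerate}
\item If $X$ is an answer set of $\Pi_P$, every $M\in\Top(P\setminus b_U(P),X)$ is an answer set of $P$.
\item Every answer set $M$ of $P$ arises in this way from some $X$ with $X\cap(\Lit\times S)=M\cap U$ and $\GP_J(X)\subseteq\GP_J(M)$. We call such an $X$ a \emph{witness} for $M$.
\end{enumerate}
That is, the bottom is translated instance by instance, in the spirit of the modular translations of \cite{Jan}, and it needs no position outside the answer set. Nothing else is restricted. The programs $\Pi(\gamma)$ may be infinite, have unbounded arity and mention any positions, and $\Top$ need not be computable. The constructions of Theorems 1 and 2 are splitting schemes, correct for the programs covered by those theorems.

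\stm{Theorem 4.} \emph{Let $\At=\{a,b\}$ and $U=\{a,\lnot a\}\times S$.}

\emph{(i) Let $J$ be finite and $o\in J$, and let $S$ contain an infinite sequence with $t(q_0)>t(q_1)>\dots>t(o)$. Then no splitting scheme with finitely many new atoms is correct for all programs that consist of two advancing rules, each with one empty block. The set $U$ is a splitting set of all these programs.}

\emph{(ii) Let $J=\{o\}$, and let infinitely many positions share a time later than $t(o)$. Then no splitting scheme with fewer than two new atoms is correct for all programs with splitting set $U$.}

\medskip
Part (i) starts from the infinite alternating chain of \cite{HL}. The difficulty is that the bottom can write infinitely many bits along such a chain, and might use them to describe its rules to the top. We will choose positions on which it cannot. The tool is a labelled form of the Ramsey theorems of Nash-Williams and Galvin \cite{NW,GP}, for which we give the usual ultrafilter argument.

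Fix a finite alphabet. A \emph{word} is a finite sequence $(n_1,s_1)\cdots(n_l,s_l)$ with natural \emph{indices} $n_1<\dots<n_l$ and letters $s_1,\dots,s_l$. For a set $F$ of words and an infinite $L\subseteq\mathbb N$, consider the following game. In each round the first player names a letter, and the second answers with an index in $L$ larger than the previous ones. The first player wins, and the game stops, as soon as the word built belongs to $F$.

\stm{Lemma 5.} \emph{For any finitely many sets of words there is an infinite $L\subseteq\mathbb N$ such that the first player has a winning strategy for each of these sets that contains a word with all indices in $L$.}

\pf Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$ and $F$ one of the sets. Words in $F$ get height $0$. A word $w$ with no height below the ordinal $\beta$ gets height $\beta$ if, for some letter $s_w$, the set $E_w$ of those $n$ for which $w(n,s_w)$ has height below $\beta$ is in $\mathcal U$. If $w$ never gets a height then, as the alphabet is finite, there is $E_w\in\mathcal U$ such that no $w(n,s)$ with $n\in E_w$ has a height.

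Choose the elements of $L$ in increasing order. Take each one from the intersection of the finitely many sets $E_w$, over all $F$ and all $w\notin F$ whose indices have already been chosen. If the empty word has no height for $F$, then no word with indices in $L$ has one, so none is in $F$. Otherwise naming $s_w$ lowers the height in every round, and the first player wins. \qed

\noindent\emph{Proof of Theorem 4(i).} Suppose that such a scheme exists. We may assume that no $q_n$ is in $J$, and we write $n$ for $q_n$. Larger indices are thus earlier in time. For $j>i$ let $\alpha(j,i)$ be the advancing instance with an empty block at $j$ and head $(a,i)$.

\smallskip\emph{Step 1: the positions.} Let $\Lambda$ be the finite set consisting of $\bullet$ and all old and new literals. A \emph{label} is a pair $(\sigma,\zeta)$ of subsets of $\Lambda$. It \emph{accepts} a block $B$ if $B^+\cup\{\bullet\}\subseteq\zeta$ and $B^-\cap\sigma=\emptyset$.

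Let $\delta$ be an instance of $\Pi_0$ or of $\Pi(\alpha(j,i))$, with target $r\in\mathbb N$ and body positions in $J\cup\mathbb N$. A word \emph{describes} $\delta$ if the following hold.
\begin{itemize}
\item Its indices are $r$, the body positions of $\delta$ outside $J$ and, in the second case, $i$ and $j$.
\item The letter at $n$ records which of $n=r$, $n=i$, $n=j$ hold. If one does, the letter is \emph{marked}.
\item If $n>r$, the letter also records a label, which accepts the block of $\delta$ at $n$ if there is one.
\end{itemize}
The alphabet is finite, and all letters before the one at $r$ are marked.

A \emph{type} $\theta$ specifies a kind of instance (advancing or stationary), a head literal, a last block if the kind is stationary, a sequence of at most three marked letters, a set $R$ of labels, and a label for each position of $J$. Regarding blocks as pairs of sets, there are finitely many types. Let $F_\theta$ consist of the words that have the specified sequence of marked letters, use only labels in $R$, and describe some instance with the specified kind, head literal and last block, whose blocks at positions of $J$ are accepted by the specified labels. Take $L$ from Lemma 5 for the sets $F_\theta$.

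\smallskip\emph{Step 2: the programs.} Put $h=2^{|\Lambda|}+1$. Partition $L$ into infinite \emph{classes} $V_0,\dots,V_h,W_0,\dots,W_h$, and let $V=V_0\cup\dots\cup V_h$. The program $P$ has two rules. The first has the instances
\[
\alpha(j,i)\quad\text{with } j>i,\ j\in V_l,\ i\in W_k,\ l\ge k.
\]
The second has head $b$. It advances from $o$ to each $i\in V_0$, and from $j\in W_k$ to $i\in V_{k+1}$ whenever $j>i$ and $k<h$. Let $M$ have $b$ on $V$ and $a$ on $L\setminus V$. The classes are infinite, so they are derived in the order $V_0,W_0,V_1,W_1,\dots$, and $M$ is an answer set. Let $X$ be a witness for it.

For $1\le l\le h$ consider the subsets of $\Lambda$ that equal $\widehat X[n]$ for infinitely many $n\in V_l\cup\dots\cup V_h$. These families are nonempty and decrease with $l$. By the choice of $h$ there is $k$, $1\le k<h$, such that the families for $k$ and $k+1$ coincide. Fix this $k$.

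Let $P_N$ be $P$ without the instances $\alpha(j,i)$ with $j\in V_k$, $i\in W_k$ and $i>N$. Consider the indices above $N$ that lie in $W_k$ or in a class with subscript greater than $k$. Every instance of $P_N$ with target in this set has its body position in this set. So none of these positions is derivable, and $M$ is not an answer set of $P_N$. Since $P_N$ and $P$ have the same top, it suffices to show that $X$ is an answer set of $\Pi_{P_N}$ for some $N$.

Let $Z_N$ be the set of pairs derivable for $X$ in $\Pi_{P_N}$. Derivations are finite, so the $Z_N$ increase to $\widehat X$. As $J$ and $\Lambda$ are finite, we can choose $N_0$ such that $Z\equiv Z_{N_0}$ agrees with $\widehat X$ on $J$. Give each position $p$ the label $(\widehat X[p],Z[p])$. Fix $i_0\in W_0$ and $j_0\in V_0$ with $j_0>i_0$. Choose $N_1>\max(N_0,j_0)$ such that every $n\in L$ above $N_1$ shares both its class and its label with infinitely many indices. Call these $n$ \emph{far}.

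We will prove that $Z$ agrees with $\widehat X$ at all far indices. The live positions of $X$ lie in $J\cup L$, so $\widehat X\setminus Z$ is then finite. Hence $Z_N=\widehat X$ for large $N$, and Lemma 1 finishes the proof.

\smallskip\emph{Step 3: moving an instance.} Let $\delta$ belong to $\Pi_0$, or to $\Pi(\alpha(j,i))$ with $\alpha(j,i)\in P$. Suppose that $\delta$ is active in $X$, that its target $r$ is far, and that its premises at other positions are in $Z$. Let $r'$ be far with $\widehat X[r']=\widehat X[r]$.

The actual labels give a word with indices in $L$ that describes $\delta$. It lies in $F_\theta$ for a type whose set $R$ consists of the labels of far indices and whose labels on $J$ are the actual ones. So the first player has a winning strategy for $F_\theta$. Every partial play against it is a prefix of a word in $F_\theta$. We may therefore answer as follows.
\begin{itemize}
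\item Answer the letter marked $r$ with $r'$.
\item Before that letter, answer a letter marked $i$ with $i_0$ and a letter marked $j$ with $j_0$.
\item After it, answer each letter with a large enough far index that has its label. If the letter is marked $i$ or $j$, take the index from the class of $i$ or of $j$, respectively.
\end{itemize}
The final word describes an instance $\delta'$ with target $r'$ and with the kind, head literal and, if stationary, last block of $\delta$. It belongs to $\Pi_0$, or to $\Pi(\alpha(j',i'))$, where $i'$ and $j'$ are the answers to the letters marked $i$ and $j$. Its blocks away from $r'$ are accepted by the actual labels, and $\widehat X[r']=\widehat X[r]$. So $\delta'$ is active in $X$, and its premises away from $r'$ are in $Z$. Moreover,
\begin{equation}\label{early}
\text{if $i<r$, and $r'\in V$ in case $j=r$, then }\alpha(j',i')\in P_{N_0}.
\end{equation}
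Indeed, then $j'\in V$ and $i'=i_0\in W_0$, and no instance with target in $W_0$ was removed.

\smallskip\emph{Step 4: far $r,r'\in V$ with $\widehat X[r]=\widehat X[r']$ have the same label.} Otherwise we may assume that $Z[r]\not\subseteq Z[r']$. Take $x\in Z[r]\setminus Z[r']$ such that $(x,r)$ has least rank in $Z$, and let $\delta\in\Pi_{P_{N_0}}$ derive it from pairs of lower rank. Move $\delta$ to $r'$.

We check that $\delta'\in\Pi_{P_{N_0}}$. This is clear if $\delta\in\Pi_0$. Let $\delta\in\Pi(\alpha(j,i))$ with $\alpha(j,i)\in P_{N_0}$. We have $i\ne r$ because $i\notin V$. If $i<r$, use (\ref{early}). If $i>r$, then $i,j,i',j'$ are far and the classes are unchanged, so $\alpha(j',i')\in P_{N_0}$.

By the choice of $x$, the premises of $\delta'$ at $r'$ are in $Z$ as well. Hence $x\in Z[r']$, a contradiction.

By the choice of $k$, it follows that the label of any far index in $V_k$ occurs infinitely often in $V_{k+1}\cup\dots\cup V_h$.

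\smallskip\emph{Step 5: the removed instances are not needed.} Suppose that $\widehat X\setminus Z$ contains a pair $(x,r)$ with $r$ far. Take one of least rank for $\Pi_P$, and let $\delta\in\Pi_P$ derive it from pairs of lower rank. The premises of $\delta$ lie at far indices or in $J$, so they are in $Z$. Thus $\delta\notin\Pi_{P_{N_0}}$, and $\delta\in\Pi(\alpha(j,i))$ with $j\in V_k$ and $i\in W_k$.

Move $\delta$ with $r'=r$, making one change. If $j>r$, answer the letter marked $j$ with an index of the same label in $V_{k+1}\cup\dots\cup V_h$, as Step 4 allows. If $i<r$, then (\ref{early}) still holds. If $i\ge r$, then $j>r$, so $i'\in W_k$ and $j'\in V_{k+1}\cup\dots\cup V_h$. In both cases $\alpha(j',i')\in P_{N_0}$. All premises of $\delta'$ are in $Z$, so $(x,r)\in Z$, a contradiction. \qed

\noindent\emph{Proof of Theorem 4(ii).} Suppose that a correct scheme has no new atom other than $e$. Let $Q$ be an infinite set of positions with a common time later than $t(o)$. For finite $V\subseteq Q$, let $P_V$ contain for each $q\in Q$ the stationary instances $a\IF\naf\lnot a$ and $\lnot a\IF\naf a$ at $q$, and an instance with an empty block that advances from $o$ to $q$. The head literal of the latter is $a$ if $q\in V$ and $b$ otherwise. For finite $T\subseteq Q\setminus V$, the set $M_{V,T}$ with $\lnot a$ on $T$, $a$ on $Q\setminus T$ and $b$ on $Q\setminus V$ is an answer set of $P_V$.

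For a witness $X$ for $M_{V,T}$, the set $s=X[o]$ is $\emptyset$, $\{e\}$ or $\{\lnot e\}$. Call it the \emph{mode} of $X$. Let $H(s,V,q)$ be the set of head literals of the advancing instances of $\Pi_{P_V}$ with target $q$, sole body position $o$, and block true in $s$. It grows with $V$. Each $q\in Q$ is live in $X$, and $o$ is the only earlier live position, so
\begin{equation}\label{mode}
\emptyset\ne H(s,V,q)\subseteq X[q].
\end{equation}

Call a mode $s$ \emph{excluded} at $(V,T)$ if $a\in H(s,V,q)$ for some $q\in T$, or $\lnot a\in H(s,V,q)$ for some $q\in V$. Call it \emph{rigid} at $(V,T)$ if $H(s,V,q)$ contains $e$ or $\lnot e$ for all but finitely many $q\in Q$. Both properties persist when $V$ and $T$ grow. Choose $(V,T)$ so that the number of modes that are excluded or rigid is maximal.

For $q\in Q\setminus(V\cup T)$, let $X_q$ be a witness for $M_{V\cup\{q\},T}$, with mode $s$. By (\ref{mode}), $s$ is not excluded at $(V,T)$. If $s$ is not rigid at $(V\cup\{q\},T)$, then by (\ref{mode}) we have $a\in H(s,V\cup\{q\},u)$ for some $u\in Q\setminus(V\cup T\cup\{q\})$, and adding $u$ to $T$ excludes $s$. So $s$ is rigid or excluded at some larger pair. By maximality it is rigid at $(V,T)$.

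By (\ref{mode}) and consistency, $s$ therefore determines $X_q$ outside a finite set of positions that does not depend on $q$. So there are only finitely many sets $X_q$, and $X_q=X_{q'}$ for some $q\ne q'$. Join the bottom of $P_{V\cup\{q'\}}$ to the top of $P_{V\cup\{q\}}$. The result has splitting set $U$, and correctness makes $M_{V\cup\{q\},T}$ one of its answer sets. But it has no advancing instance with target $q$. \qed

Theorems 1, 2 and 4 together give an exact value.

\stm{Corollary.} \emph{Let $\At$ and $U$ be as in Theorem 4. Let $J=\{o\}$, where $o$ has the least time in $S$, and let infinitely many positions share some later time. The least number of new atoms in a splitting scheme that is correct for all programs with splitting set $U$ is $2$ if the times of $S$ are well-ordered, and $\aleph_0$ otherwise.}

\section{An Application: Computing Finite Parts of Answer Sets}

The algorithm of \cite{Brik} computes answer sets position by position when the times are $0,\Delta t,2\Delta t,\dots$ and each advancing step takes $\Delta t$. In well-ordered time a position may depend on infinitely many earlier ones, and may lie beyond a limit of times. We show that an answer set can nevertheless be cut at finite sets, which need not be splitting sets.

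For $M\subseteq\Lit\times S$ and a position $q$, consider the instances with target $q$ whose body positions other than $q$ are live, and whose blocks at those positions are true in $M$. As in \cite{Brik}, form an ordinary ASP program $\Loc(P,M,q)$. It has the rule $a\IF B_n$ for each such stationary instance, and the fact $a$ for each such advancing instance. We say that $q$ is \emph{supplied} if $q\in J$ or one of these instances is advancing. Both notions depend only on the part of $M$ earlier than $q$.

\stm{Theorem 5.} \emph{Let $P$ be well-founded.}

\emph{(i) A consistent set $M$ is an answer set of $P$ iff every live position $q$ is supplied and $M[q]$ is an answer set of $\Loc(P,M,q)$.}

\emph{(ii) Let $\At$ be finite and $M$ an answer set of $P$. Every finite set of live positions is contained in a finite set $W$ of live positions such that $M\cap(\Lit\times W)$ is an answer set of $P$ w.i.c.\ $J\cap W$.}

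\pf (i) For live $q$, the active instances with target $q$ yield exactly the rules of $\Loc(P,M,q)$ whose bodies are true in $M[q]$. If $M$ is an answer set, then $M[q]$ is closed under these rules and, by induction on rank, is derived by them. Also $q$ is supplied, since $M$ is supported. Conversely, the stated conditions put the conclusions of all active instances in $\widehat M$. Induction along $\succ$ shows that first $(\bullet,q)$, and then the pairs of $M$ at $q$, are derivable.

(ii) For each pair of $\widehat M\setminus J^\bullet$ fix an active instance that derives it from pairs of lower rank. Draw an arrow from $q$ to the other body positions of the instances fixed at $q$. Finitely many arrows leave each position, and there is no infinite path. By K\"onig's lemma, the set $W$ of positions reachable from the given ones is finite. The set $M\cap(\Lit\times W)$ has live positions $W$ w.i.c.\ $J\cap W$. The instances active in it are those active in $M$ whose body positions and target lie in $W$. It contains their heads, and the fixed instances derive all its pairs and positions. Lemma 1 applies. \qed

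\noindent\textbf{The algorithm.} Let $P$ be well-founded with finitely many rules, and let $\At$ and $J$ be finite. Suppose that positions are coded by natural numbers, and that the order of their times and the property of being an instance of $P$ are decidable. Enumerate the finite sets $W\supseteq J$. For each, go through its positions in order of time. At a position $q$, check that $q$ is supplied, and branch over the consistent answer sets of the finite program $\Loc(P,M,q)$, where $M$ is the set built so far.

By Theorem 5(i) every completed branch is an answer set of $P$. By both parts, the states of any answer set at any finitely many of its live positions appear together in some output. In particular, for these programs it is semidecidable whether some answer set contains a given pair. Unlike the semidecidability results for finitely recursive ordinary programs \cite{BBC}, this allows an atom to depend on infinitely many others.

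Well-foundedness cannot be dropped. Let $J=\{o\}$ with $t(o)=0$, and take a position $q_s$ with time $1/(|s|+1)$ for each finite sequence $s$ of natural numbers. Given a computable tree $\mathcal T$, use three rules. The first advances $a$ from $o$ to each $q_s$ with $s\in\mathcal T$. The second is stationary and derives $b$ at $q_s$ from $a$ at any $q_{sn}$, $n\in\mathbb N$. The third is $f\IF\naf b,\naf f$ at every $q_s$. The answer sets correspond to the subsets of $\mathcal T$ in which every node has a child. So some answer set contains $a$ at the root iff $\mathcal T$ has an infinite branch, and this is a $\Sigma^1_1$-complete problem.

\section{Conclusion}

With new atoms, a Hybrid ASP program can be split at any set and along any partition. For splitting sets, the number of new atoms is governed by the order of time: for the splitting schemes and parameter spaces of the Corollary it is exactly two when time is well-ordered, and infinite otherwise. The quadratic bound in Theorem 2 is not claimed to be optimal. It remains open whether Theorem 4(i) holds when the bottom may be translated as a whole instead of instance by instance.

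\end{document}
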